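# When Distributed Model Predictive Control under Unidirectional Topologies Is as Safe as Centralized Platoon Control

Claude

*Autonomous unpublished manuscript*

*Abstract*— This paper asks from which initial states a heterogeneous platoon can avoid collisions when information travels only rearward. The vehicles are disturbance-free, have speed and input limits, and follow a leader that announces a lower bound on its future position. We give a distributed model predictive control (DMPC) algorithm in which each follower solves a linear program using only its predecessor's plan. Suppose that actuators respond in one sample, the input limits are constant, and the acceleration limits do not decrease toward the rear. Then, for arbitrary braking limits, the algorithm avoids collisions whenever any centralized controller with the same reaction times can. For any number of vehicles, the horizon need only exceed the longest stopping time plus the end-to-end latency by four samples. With leader preview and timely messages, the closed loop is the centralized infinite-horizon optimum for every cost that increases with the distances to the leader. With integer lags, drag or unordered limits, the safety guarantee holds up to an explicit margin per gap. Conversely, for large speed limits, every unidirectional controller loses safe states if the ordering fails ahead of the last vehicle.

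*Index Terms*— Collision avoidance, distributed control, heterogeneous platoon, maximal safe set, model predictive control

## I. Introduction

Collision avoidance in a heterogeneous platoon is a joint problem. A car that brakes as hard as it can may be hit by the truck behind it, although a gentler maneuver would have saved both. This motivates centralized coordinated braking [2]. Platoons are usually designed, however, so that a vehicle listens only to those in front. It then knows neither the state nor the brakes of the vehicles it ought to protect. This paper studies how much safety that restriction costs.

Zheng, Li, Li, Borrelli and Hedrick [1], extending [3], showed that heterogeneous platoons with unidirectional topologies can be stabilized by exchanging planned trajectories, without a commonly known set point. They leave collision constraints open (their Remark 3) and assume that the local problems are feasible at the outset (their Remark 8). Later work treats more general topologies [4], recursive feasibility during terminal consensus [5], and spacing constraints [6]. To our knowledge, none of it shows that the feasible set approaches what centralized control can handle.

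Most safety certificates concern two vehicles and assume worst-case braking by the predecessor [7], [8]. Recent designs extend an exact two-vehicle safe set along the string by induction [9], use a fleet-wide braking bound [10], or negotiate braking limits [11]. For whole strings, [12] gives safety conditions for one fixed emergency maneuver. In [13], invariant sets are computed under disturbances, and the distributed policy is in general weaker than the centralized one.

The closest work is that of Zhou, Li and Ma [14]. For identical second-order vehicles, they construct trajectories from front to rear, each accelerating and then merging behind its predecessor, and prove feasibility results. Colombo and Del Vecchio [15] use monotonicity to obtain exact supervisors at intersections. We take the idea of extremal trajectories from these papers. Our existence argument is Perron's method, and is related to least elements of polyhedra [16] and the regularity of convex envelopes [17]. Sequential plan passing [18] and terminal standstill constraints are standard.

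The contributions, all for disturbance-free vehicles, are the following.

1. **Exact safe set.** For lag-free vehicles with constant limits and ordered accelerations, predecessor-following DMPC attains the centralized safe set for arbitrary braking limits. After one initial pass, safety survives any delays and losses. Integer lags, drag and unordered accelerations cost an explicit margin that does not accumulate along the platoon (Theorem 1).
2. **One stopping time suffices.** Each follower may have to brake earlier than its predecessor, so a direct argument requires a horizon of $N$ stopping times. Lemma 3 reduces this to one. In the exact case, with leader preview and timely messages, the receding-horizon loop keeps every vehicle as far forward as any safe control can (Theorem 2).
3. **Converses.** For large speed limits, the ordering of all but the last follower is necessary (Corollary 1). Examples show that both terms of the margin have the right order (Theorems 5 and 6). These bounds apply even if each vehicle knows everything ahead of it.

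Section II states the problem and Section III the algorithm. Section IV proves the guarantees, Section V proves the converses, and Section VI concludes.

*Notation:* Sequences are indexed by $k\ge0$, and inequalities between them are pointwise. For $k\ge1$, let $\nabla y(k)=y(k)-y(k-1)$ and $Dy(k)=\nabla y(k+1)-\nabla y(k)$. If $y-f$ has a local maximum at $k\ge1$, then

$$\nabla y(k)\ge\nabla f(k),\qquad \nabla y(k+1)\le\nabla f(k+1),\qquad Dy(k)\le Df(k).\tag{1}$$

## II. Platoon Modeling and Control Objective

### A. Vehicle model

The leader is node $0$ and the followers are nodes $1,\dots,N$. Time is measured in samples. Follower $i$ has position $s_i$, speed $v_i$, acceleration $\alpha_i$, command $w_i$ and integer lag $\tau_i\ge1$:

$$\begin{aligned}s_i(t+1)&=s_i(t)+v_i(t),\\ v_i(t+1)&=v_i(t)+\alpha_i(t),\\ \alpha_i(t+1)&=\alpha_i(t)+\big(w_i(t)-\alpha_i(t)\big)/\tau_i .\end{aligned}\tag{2}$$

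The constraints are

$$0\le v_i\le V,\qquad w_i\in\mathcal W_i(v_i,\alpha_i).\tag{3}$$

The nonlinear model of [1] has mass $m_i$, efficiency $\eta_i$, tire radius $R_i$, resistance $F_i$ and torque command $u_i$. It becomes (2) under the substitution

$$m_iw_i=(\eta_i/R_i)u_i-F_i(v_i)-\tau_i\big[F_i(v_i+\alpha_i)-F_i(v_i)\big],$$

and its torque bounds become a state-dependent interval $\mathcal W_i$.

***Assumption 1.*** There are $a_i,b_i>0$ and $\sigma_i\ge0$, with $a_1\le\dots\le a_N$, such that at all reachable states

$$[-b_i,a_i]\subseteq\mathcal W_i\subseteq[-b_i-\sigma_i,\ a_i+\sigma_i].\tag{4}$$

The braking limits $b_i$ need not be related in any way. The ordering can always be arranged by lowering some $a_i$ and raising $\sigma_i$. We call a node *lag-free* if $\tau_i=1$, and speak of *box limits* if all $\sigma_i=0$.

### B. Objective and the centralized safe set

The platoon is *collision-free* if $s_{i-1}-s_i\ge d$ at all times. The leader stays at or ahead of a trajectory $p$ satisfying

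$$0\le\nabla p\le V,\qquad Dp\le a_1,\tag{5}$$

and it may drive exactly $p$. In [1], $p$ has constant speed. For an unpredictable leader, $p$ is its hardest stop.

Node $i$ can first react at time $r_i$, where $0=r_0\le r_1\le\dots\le r_N=:L$. Its earlier commands are fixed in advance. An *initial datum* consists of the initial states and these commands. We require $\alpha_i(0)$ and the fixed commands to lie in $[-b_i,a_i]$. We also require $v_i(0)$ and $v_i(t)+\tau_i\alpha_i(t)$, for $0\le t\le r_i$, to lie in $[0,V]$.

For $\varepsilon=(\varepsilon_1,\dots,\varepsilon_N)\ge0$, let $\mathcal S(\varepsilon)$ be the set of initial data from which some position trajectories $c_1,\dots,c_N$ satisfy (2), (3) and

$$c_{i-1}(t)-c_i(t)\ge d+\varepsilon_i\quad\text{for all }i\text{ and }t\ge0,\qquad c_0=p.\tag{6}$$

Outside $\mathcal S(0)$, no controller avoids a collision when the leader drives $p$. The objective is to be collision-free on as much of $\mathcal S(0)$ as possible, and then to reach a desired spacing.

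### C. Model of communication

Node $i$ hears only node $i-1$, whose first plan reaches it at time $r_i$. Thus $L=0$ describes a front-to-rear pass within one sample, and $r_i=i$ describes one hop per sample, as in [1]. When the leader detects a hazard, the first plans travel with the news itself. No controller on the same links could then react earlier.

Let $H$ be the prediction horizon.

***Assumption 2.*** The leader issues nondecreasing sequences $y_0^t$ with $y_0^0(k)=p(\min\{k,H\})$ and $y_0^t\le y_0^{t+1}\le s_0$.

An unpredictable leader meets this assumption by announcing its past motion followed by its current hardest stop, held constant after $t+H$. The next assumption is needed only for optimality and convergence.

***Assumption 3.*** The leader drives $p$ and issues $y_0^t(k)=p(\min\{k,t+H\})$. At every $t\ge r_i$, node $i$ holds a plan issued by node $i-1$ no earlier than $t-(r_i-r_{i-1})$.

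## III. Design of Distributed Model Predictive Control

### A. Local optimal control problem

Define

$$\begin{gathered}T=\Big\lceil \frac{V}{\min_i b_i}\Big\rceil,\qquad H_0=T+L+\max_i\tau_i+3,\qquad \mu_i=\frac{\tau_i(\tau_i-1)}2,\\ d_i=d+a_i\mu_i+b_{i-1}\mu_{i-1},\qquad \kappa_i=(a_i+b_i)\mu_i+\sigma_iH_0^2,\end{gathered}\tag{7}$$

with $b_0\mu_0=\kappa_0=0$. Throughout, $H\ge H_0$.

Extend (2) to negative times by $w_i=\alpha_i=\alpha_i(0)$, and define the *look-ahead position*

$$y_i(k)=s_i(k-\tau_i)+\tau_iv_i(k-\tau_i).$$

For a lag-free node, $y_i=s_i$.

***Lemma 1.*** Let $\alpha_i(0)$ and all commands lie in $[-b_i,a_i]$. Then

$$Dy_i(k)=w_i(k-\tau_i-1),\qquad -b_i\mu_i\le s_i(k)-y_i(k)\le a_i\mu_i.\tag{8}$$

If also $0\le\nabla y_i\le V$, then $0\le v_i(t)\le V$ for $t\ge0$.

**Proof.** Drop the index $i$. By (2), $\nabla y(t+\tau+1)=v(t)+\tau\alpha(t)$, and the increment of this quantity is $w(t)$. Summing (2) gives

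$$s(k)-y(k)=\sum_{j=0}^{\tau-2}(\tau-1-j)\,\alpha(k-\tau+j).$$

The weights sum to $\mu$, and $\alpha$ stays in $[-b,a]$, so (8) holds. Finally, $v(0)=\nabla y(1)$, and $v(t+1)$ is a convex combination of $v(t)$ and $\nabla y(t+\tau+1)$. ∎

Call a sequence *admissible* for node $i$ if $0\le\nabla y\le V$ and $-b_i\le Dy\le a_i$. At time $t$, the past commands determine the *prefix* $y_i(0),\dots,y_i(t+\tau_i+1)$. The conditions on initial data make the prefix admissible at $t=r_i$.

Node $i$ fixes a nondecreasing clearance map $\chi_i$ with $\chi_i(x)\le x-d_i$. Equality must hold for all $x$ up to the final value of the first plan it receives. The basic choice is $\chi_i(x)=x-d_i$; other choices widen the gap later. Given a plan $\hat y_{i-1}$ of its predecessor, the node sets $f(k)=\chi_i(\hat y_{i-1}(k))$.

**Problem $\mathcal F_i(t)$:**

$$\min_y\ \sum_{k=t}^{t+H}\big(f(k)-y(k)\big)\tag{9a}$$

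subject to

$$y\text{ is admissible and extends the current prefix},\tag{9b}$$

$$y(k)=y(t+H)\quad\text{for }k\ge t+H,\tag{9c}$$

$$y\le f,\tag{9d}$$

$$y\ge y_i^{t-1}\quad\text{if }t>r_i.\tag{9e}$$

This is a linear program with fewer than $H$ variables. An optimal solution is the plan $y_i^t$.

### B. Algorithm

*(I) First pass.* At time $r_i$, node $i$ solves $\mathcal F_i(r_i)$ using the first plan of node $i-1$.

*(II) Iteration.* At every $t>r_i$, it solves $\mathcal F_i(t)$ using the most recently issued plan that it has received.

In both phases it sends $y_i^t$ to node $i+1$ and applies $w_i(t)=Dy_i^t(t+\tau_i+1)$.

**Remark 1.** The cost (9a) is the neighbor-tracking term of [1], restricted to positions. Constraint (9e) replaces the penalty in [1] on departing from one's own announced plan: a plan may move forward but never backward. No follower needs the set point, or the state of any vehicle behind it.

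## IV. Analysis of the DMPC Algorithm

### A. The greatest plan

Fix a node and drop its index. Fix an admissible prefix on $[0,n]$ with $n\ge1$, an end time $K\in\{n+1,n+2,\dots,\infty\}$, and a sequence $f$ with

$$0\le\nabla f\le V,\qquad Df\le a.\tag{10}$$

Let $\mathcal Y$ be the set of admissible extensions of the prefix that lie below $f$ and are constant from $K$ on. The last condition is void if $K=\infty$.

Two extensions of the prefix serve as bounds. For $k\ge n$, they are defined by

$$\nabla y^+(k+1)=\min\{V,\nabla y^+(k)+a\},\qquad Dy^-(k)=-b.$$

The speed of $y^-$ eventually becomes negative. Every admissible extension lies between $y^-$ and $y^+$.

***Lemma 2.*** If $\mathcal Y\ne\emptyset$, it has a greatest element $y$. For $1\le k<K$,

$$y(k)=\min\{f(k),y^+(k)\}\quad\text{or}\quad Dy(k)=-b.\tag{11}$$

If $K=\infty$, then $y\ge g$ for every $g$ with $Dg\ge-b$ and $g\le\min\{f,y^+\}$.

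**Proof.** Let $\mathcal Z$ consist of the sequences $z\le\min\{f,y^+\}$ that satisfy $Dz\ge-b$ and are constant from $K$ on. Then $\mathcal Y\subseteq\mathcal Z$. Put $y=\sup\mathcal Z$. The inequality $2z(k)\le z(k-1)+z(k+1)+b$ passes to suprema, so $y\in\mathcal Z$. Since $\mathcal Y\ne\emptyset$, $y$ has the given prefix.

Consider the running maximum $\tilde y(k)=\max_{j\le k}y(j)$. It lies below the nondecreasing sequence $\min\{f,y^+\}$ and is constant from $K$ on. If $\tilde y(k)=y(k)$, then $D\tilde y(k)\ge Dy(k)$. Otherwise $\nabla\tilde y(k)=0$, so $D\tilde y(k)\ge0$. Hence $\tilde y\in\mathcal Z$, which gives $\tilde y=y$ and $\nabla y\ge0$.

If (11) failed, $y(k)$ could be raised slightly within $\mathcal Z$, so (11) holds.

It remains to check the upper limits. In the first case of (11), relation (1) gives $Dy(k)\le a$ and $\nabla y(k+1)\le V$, because $f$ and $y^+$ both satisfy (10). In the second case the speed decreases. For $k\ge K$ we have $\nabla y(k+1)=0$. By induction on $k$, $y$ is admissible. It belongs to $\mathcal Y$ and dominates $\mathcal Z$. ∎

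### B. Horizon analysis

A finite plan must end at rest, so near its end it falls behind an infinite-horizon competitor. This shortfall can spread to earlier times with each follower. The following relation bounds the total spread.

For an integer $h\ge1$, write $y\succeq_h g$ if every $k<h+T$ with $y(k)<g(k)$ satisfies $k\ge h$ and, for some $\gamma>0$ that may depend on $k$,

$$Dy(k)\le-\gamma,\qquad \nabla y(k)\ge V-\gamma(k-h).\tag{12}$$

In words, wherever $y$ falls short, it looks like a vehicle that began braking from speed $V$ no earlier than $h$. The relation implies $y(k)\ge g(k)$ for $k<h$, and it remains true when $h$ is decreased. It passes from one vehicle to the next with the same $h$.

***Lemma 3.*** Let $K\ge h+T$ and $f\succeq_h\bar g$.

(a) If $n<h$ and $y^-\le\bar g$ on $[0,h+T]$, then $\mathcal Y\ne\emptyset$. This part does not need $Df\le a$.

(b) Suppose that $\mathcal Y\ne\emptyset$, $Dg\ge-b$, and $g\le\min\{\bar g,y^+\}$ on $[0,h+T]$. Then the greatest element $y$ of $\mathcal Y$ satisfies $y\succeq_h g$.

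**Proof.** (a) Since $n<h$,

$$\nabla y^-(k)<V-b(k-h)\quad\text{for }k\ge n.\tag{13}$$

In particular, $\nabla y^-(h+T)<0$. Suppose that $y^--f$ has a positive maximum over $[0,h+T]$ at $k$. Then $k<h+T$, because $f$ is nondecreasing. Also $f(k)<\bar g(k)$, so $k\ge h$ and $f$ satisfies (12) at $k$. By (1), $\gamma\le b$ and

$$\nabla y^-(k)\ge\nabla f(k)\ge V-b(k-h),$$

contradicting (13). Hence $y^-\le f$ on $[0,h+T]$. The running maximum of $y^-$, which is full braking to rest, therefore belongs to $\mathcal Y$.

(b) Call $k<h+T$ *deficient* if $y(k)<g(k)$. No index of the prefix is deficient, since $y=y^+$ there.

First let $k$ be deficient with $Dy(k)\ne-b$. Since $y(k)<y^+(k)$, (11) gives $y(k)=f(k)<\bar g(k)$. Thus $k\ge h$ and $f$ satisfies (12) at $k$. By (1), so does $y$, with the same $\gamma$. As $Dy\ge-b$, we have $\gamma\le b$, and therefore

$$\nabla y(k)+b(k-h)\ge V.\tag{14}$$

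Now let $k_1$ be the first deficient index, if there is one. Let $k_2\ge k_1$ be the first index with $Dy(k_2)\ne-b$ or $k_2=h+T$. We have $\nabla(g-y)(k_1)>0$, and $D(g-y)(k)\ge0$ for $k_1\le k<k_2$. Hence $y(k_2)<g(k_2)$. If $k_2<h+T$, the previous paragraph gives (14) at $k_2$. If $k_2=h+T$, then (14) holds at $k_2$ because $bT\ge V$.

The left side of (14) has increment $Dy(k)+b$. It is thus constant on $[k_1,k_2]$ and nondecreasing everywhere, so (14) holds for all $k\ge k_1$. Since $\nabla y(k_1)\le V$, we get $k_1\ge h$. Every deficient $k$ with $Dy(k)=-b$ now satisfies (12) with $\gamma=b$. ∎

### C. Feasibility and collision avoidance

***Theorem 1.*** Let Assumptions 1 and 2 hold and $H\ge H_0$. Let the initial datum lie in $\mathcal S(\varepsilon)$ with

$$\varepsilon_i=\kappa_{i-1}+\kappa_i.\tag{15}$$

Then every problem $\mathcal F_i(t)$ is feasible, (3) holds, and the platoon is collision-free. This remains true under arbitrary delays and losses of messages after the first pass.

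For lag-free nodes with box limits, the first pass is feasible if and only if the initial datum lies in $\mathcal S(0)$.

**Proof.** *Step 1: comparison sequences.* Take $c_1,\dots,c_N$ as in (6). Let $c_i^\circ$ solve (2) with the commands of $c_i$ clipped to $[-b_i,a_i]$, and let $y_i^\circ$ be its look-ahead position. The two accelerations differ by at most $\sigma_i$. Hence

$$|\nabla(c_i-c_i^\circ)(k)|\le\sigma_i(k-1),\qquad |c_i-c_i^\circ|\le\rho_i:=\tfrac12\sigma_iH_0^2\ \text{ on }[0,H_0].$$

Form $y_i^\pm$ from the prefix at time $r_i$. By Lemma 1, $y_i^-\le y_i^\circ\le c_i^\circ+b_i\mu_i$.

Until the speed cap becomes active in $y_i^+$, we have $c_i^\circ-a_i\mu_i\le y_i^\circ\le y_i^+$. From then on, $\nabla y_i^+(k)=V\ge\nabla c_i^\circ(k)-\sigma_i(k-1)$. Therefore

$$g_i:=c_i^\circ-a_i\mu_i-\rho_i$$

satisfies $Dg_i\ge-b_i$, and $g_i\le y_i^+$ on $[0,H_0]$. Put $g_0=p$. On $[0,H_0]$, relations (6), (7) and (15) give

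$$\max\{g_i,y_i^-\}\le c_i+b_i\mu_i+\rho_i\le c_{i-1}-\kappa_{i-1}-d-a_i\mu_i\le g_{i-1}-d_i.\tag{16}$$

*Step 2: the first pass.* Let $h=H_0-T$, so that $h>r_i+\tau_i+1$ for all $i$. We show by induction on $i$ that $y_i^{r_i}$ exists and $y_i^{r_i}\succeq_h g_i$. For $i=0$, the two sequences agree on $[0,H_0]$.

Node $i$ uses $f=y_{i-1}^{r_{i-1}}-d_i$. This sequence satisfies (10), by (5) if $i=1$ and by $a_{i-1}\le a_i$ otherwise. Also $f\succeq_h\bar g:=g_{i-1}-d_i$. By (16) and Lemma 3(a), $\mathcal F_i(r_i)$ is feasible. The cost decreases strictly in each variable, so the solution is the greatest element from Lemma 2. Lemma 3(b) gives $y_i^{r_i}\succeq_h g_i$.

*Step 3: later times.* By (9e) and Assumption 2, the plans of each node increase with their time of issue. The sequence $f$ held by node $i$ therefore never decreases with $t$, and $y_i^{t-1}$ is feasible for $\mathcal F_i(t)$.

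The realized $y_i$ is the increasing limit of its plans, so it is admissible. Lemma 1 and (4) then give (3). With $y_0=s_0$, (9d) gives $y_i\le y_{i-1}-d_i$. By (8),

$$s_i\le y_{i-1}-d_i+a_i\mu_i\le s_{i-1}+b_{i-1}\mu_{i-1}-d_i+a_i\mu_i=s_{i-1}-d.$$

*Step 4: exactness.* For lag-free nodes with box limits, $\kappa_i=0$, so the first pass is feasible on all of $\mathcal S(0)$. Conversely, the plans of a feasible first pass satisfy (6) with $\varepsilon=0$. ∎

**Remark 2.** Node $N$ needs only Lemma 3(a), so Theorem 1 holds without $a_{N-1}\le a_N$. Step 3 uses only feasibility of the first pass.

**Remark 3.** In the exact case with an unpredictable leader, $\mathcal S(0)$ is precisely the set from which collisions can be avoided against every leader behavior. Membership is decided by $N$ small linear programs.

**Remark 4.** Suppose that all vehicles travel at 30 m/s and react together, with braking limits alternating between 4 and 8 m/s², starting with the leader. Gaps equal to $d$ are safe, since all can brake at 4 m/s². A certificate that assumes full braking by the predecessor asks for about 56 m more at every second gap. A fleet-wide limit of 4 m/s² loses the same distance when a strong vehicle approaches a stopped leader. Theorem 1 loses nothing in either lag-free case. With a lag of 0.5 s, sampling at 0.1 s and box limits with $a_i+b_i=10$ m/s², it gives $\kappa_i=1$ m.

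### D. Optimality and convergence

***Lemma 4.*** Let Assumptions 1–3 hold, let all local problems be feasible, and let $\chi_i(x)=x-\delta_i$ for constants $\delta_i$. Put $P_0=p$. Then the prefix of node $i$ at time $r_i$ has a greatest admissible extension $P_i$ below $P_{i-1}-\delta_i$, and the realized $y_i$ equals $P_i$.

**Proof.** We show by induction on $i$ that $P_i$ exists and that, for $t\ge r_i$,

$$y_i^t\le P_i,\qquad y_i^t\succeq_h P_i\quad\text{with }h=t-r_i+H-T.\tag{17}$$

For $i=0$ this follows from Assumption 3.

For $i\ge1$, each plan is an admissible extension below $P_{i-1}-\delta_i$. By Lemma 2 with $K=\infty$, $P_i$ exists and dominates these plans.

Suppose that the prefix at time $t$ agrees with $P_i$, as it does at $t=r_i$. Then $P_i\le y^+$ for this prefix. Assumption 3 and (17) for $i-1$ give $f\succeq_h P_{i-1}-\delta_i$. The greatest sequence satisfying (9b)–(9d) also satisfies (9e), because the problem is feasible. It therefore equals $y_i^t$, and Lemma 3(b) gives (17).

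Since $h>t+\tau_i+2$, (17) shows that $y_i^t$ and $P_i$ agree up to index $t+\tau_i+2$. The prefix at time $t+1$ thus agrees with $P_i$, and induction on $t$ completes the proof. ∎

***Theorem 2.*** Let Assumptions 1–3 hold with box limits, $H\ge H_0$ and $\chi_i(x)=x-d_i$. Let $c_1,\dots,c_N$ be any trajectories from the same initial datum that satisfy (2), (3) and (6) with the margins (15). Then

$$s_i(t)\ge c_i(t)-\kappa_i\quad\text{for all }i\text{ and }t.$$

In particular, for lag-free nodes, the closed loop minimizes every cost that is nondecreasing in the distances $s_0(t)-s_i(t)$, among all collision-free controls on the infinite horizon.

**Proof.** Theorem 1 gives feasibility, so $y_i=P_i$ by Lemma 4. Since $\sigma_i=0$, Step 1 of Theorem 1 is valid for all $k$, with $g_i=c_i-a_i\mu_i$. By (16), the last statement of Lemma 2 and induction on $i$, we get $P_i\ge g_i$. Then $s_i\ge P_i-b_i\mu_i\ge c_i-\kappa_i$. ∎

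***Theorem 3.*** Let Assumptions 1–3 hold, $H\ge H_0$, and the first pass be feasible. Let the leader's speed eventually equal $v_*\in(0,V)$. Choose $d_*\ge\max_i d_i$ and clearance maps with $\chi_i(x)=x-d_*$ for large $x$. Then the platoon is collision-free, $v_i(t)\to v_*$, and $s_{i-1}(t)-s_i(t)\to d_*$.

**Proof.** Feasibility and safety follow from Remark 2.

We first show by induction on $i$ that $y_i(k)\to\infty$. Suppose this holds for $i-1$ but $y_i$ is bounded, so that $\nabla y_i\to0$. At large times $t$ we have $f(k)\ge\chi_i(y_{i-1}(t-L))$ for $k\ge t$, so (9d) is inactive. By Lemma 2 with a large constant in place of $f$, the plan is the greatest extension satisfying (9b) and (9c). One such extension takes a single step at speed $\min\{a_i,b_i,V\}$ and stops. The next increment of $y_i$ is at least this large, a contradiction.

Choose $t_1$ so that $\chi_i(x)=x-d_*$ for all $i$ and all $x\ge y_{i-1}(t_1)$. Discard the indices before $t_1$ and restart node $i$ at time $t_1+r_i$. The proof of Lemma 4 uses the initial datum only through its admissible prefixes, so it applies with $\delta_i=d_*$. Thus $y_i=P_i$ after the restart.

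Suppose that $P_{i-1}$ is eventually affine with slope $v_*$, and let $e=P_{i-1}-d_*-P_i\ge0$. Since $v_*<V$, the bound $y^+$ is eventually inactive. By (11), each large $k$ has $e(k)=0$ or $DP_i(k)=-b_i$. Full braking cannot last forever, so $e$ has infinitely many zeros. Between two consecutive large zeros, $e$ is convex and nonnegative, and hence zero.

It follows that $y_i=y_{i-1}-d_*$ and $w_i=0$ eventually. Then $\alpha_i\to0$, and the identities in the proof of Lemma 1 give $s_i-y_i\to0$ and $v_i\to v_*$. ∎

**Remark 5.** The greatest plan first closes up on the predecessor, even from the desired formation. Theorem 3 therefore asserts convergence, not Lyapunov or string stability. In practice the first pass can be used as a test, with its plans kept as a backup for a comfortable controller such as that of [1]. This use needs an alarm signal that can travel forward.

### E. Exactness with drag

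Without lag, the margin for drag can be removed if the acceleration capabilities are ordered at each speed and plans of unbounded length are allowed. Replace the input constraint by

$$\underline\phi_i(v_i(t))\le v_i(t+1)\le\overline\phi_i(v_i(t)).\tag{18}$$

Here $\underline\phi_i\le\overline\phi_i$ are continuous nondecreasing maps of $[0,V]$ into itself, and $\overline\phi_i(V)=V$. This covers the lag-free torque-limited model of [1], provided that each engine can sustain $V$ and $v-F_i(v)/m_i$ is nondecreasing.

***Theorem 4.*** Let $\overline\phi_1\le\dots\le\overline\phi_N$, and let $p$ have speeds in $[0,V]$ that obey the upper bound (18) of node $1$. Suppose that some collision-free motion behind $p$ extends the given prefixes and satisfies (18). Put $P_0=p$. Then each node has a greatest feasible trajectory $P_i\le P_{i-1}-d$, and these trajectories dominate every such motion.

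**Proof.** Let $c$ be such a motion, and assume inductively that $P_{i-1}\ge c_{i-1}$. Put $f=P_{i-1}-d$, and let $y^+$ be the full-throttle extension of the prefix. Consider the sequences $z\le\min\{f,y^+\}$ with speeds in $[0,V]$ that satisfy the lower bound in (18). This set contains $c_i$. It is closed under maxima, because $\underline\phi_i$ is nondecreasing, and under pointwise limits. It therefore has a greatest element $y$, which extends the prefix.

Suppose that $\nabla y(k+1)>\overline\phi_i(\nabla y(k))$ for some $k$. Both $f$ and $y^+$ obey the upper bound in (18), so by (1), $y$ touches neither at $k$. Moreover, $\nabla y(k)<V$ and $\nabla y(k+1)>\underline\phi_i(\nabla y(k))\ge0$. Then $y(k)$ can be raised slightly, a contradiction. So $y$ satisfies (18), and $P_i=y\ge c_i$. ∎

## V. Limits of Unidirectional Topologies

In this section $L=0$, the nodes have box limits in any order, and the leader drives $p$ at constant speed $V$. A *unidirectional law* is any deterministic controller satisfying (3) under which $s_i$ depends only on $p$ and the initial states of nodes $1,\dots,i$. It may use the parameters of all nodes. This includes every unidirectional topology, with arbitrary messages and computation. A scalar margin $\varepsilon$ applies to every gap.

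### A. Test vehicles

Fix $j$ with $2\le j\le N-1$, and let all nodes other than $j$ be lag-free. The nodes before $j-1$ start cruising at speed $V$, widely spaced and far ahead. The nodes after $j+1$ start at rest, widely spaced and far behind.

Fix the initial states of nodes $1,\dots,j$, and let $\bar s$ be the full-throttle trajectory of node $j-1$. For a trajectory $c$ of node $j$, put

$$e^c=\bar s-d-\varepsilon-c.$$

Call $c$ a *witness* if it satisfies (2) and (3), $e^c\ge0$, and $Dc\ge-b_{j+1}$. For a given unidirectional law, write $e=e^{s_j}$. This sequence does not depend on the nodes behind $j$.

***Lemma 5.*** Let the law be collision-free on $\mathcal S(\varepsilon)$. Let $c$ be a witness, and let $k\ge1$ satisfy $\nabla c(k+1)+b_{j+1}k\le V$. Then $e\ge-\varepsilon$ at all times, and $e(k)\le e^c(k)+\varepsilon$.

**Proof.** Define

$$\ell(t)=c(k)-d-\varepsilon+(t-k)\nabla c(k+1)-\tfrac12b_{j+1}(t-k)(t-k-1).$$

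The sequence $c-d-\varepsilon-\ell$ is convex and vanishes at $k$ and $k+1$, so it is nonnegative. Start node $j+1$ in the state determined by $\ell(0),\ell(1),\ell(2)$. Its first two speeds lie in $[0,V]$.

The trajectories $\bar s$, $c$ and the running maximum of $\ell$ show that this datum lies in $\mathcal S(\varepsilon)$. The law must therefore avoid collisions. Since $s_{j-1}\le\bar s$, this gives $e\ge-\varepsilon$. Since $s_{j+1}\ge\ell$, it gives $s_j(k)\ge\ell(k)+d=c(k)-\varepsilon$. ∎

### B. Necessity of ordered accelerations

***Theorem 5.*** In the setting above, let all nodes be lag-free and $\Delta:=a_{j-1}-a_j>0$. Put $q=\lceil2\Delta/a_j\rceil$, and let $\nu\ge2$ be an even integer with

$$(a_{j-1}+b_{j+1})\big((2q+1)\nu+1\big)\le V.\tag{19}$$

If a unidirectional law is collision-free on $\mathcal S(\varepsilon)$, then $\varepsilon\ge\Delta\nu^2/16$.

**Proof.** Start node $j-1$ at rest with zero acceleration. We construct two witnesses with a common initial state for which $e^c$ vanishes at different times.

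Let $I_1,I_2,I_3$ be consecutive blocks of integers, starting at $2$, of lengths $q\nu$, $q\nu$ and $\nu$. Let $n_A=2q\nu+1$ and $n_B=n_A+\nu$ be the ends of $I_2$ and $I_3$. Define two sequences that vanish outside these blocks:

| | $I_1$ | $I_2$ | $I_3$ |
|---|---|---|---|
| $E_A$ | $\Delta$ | $\Delta+\Delta\frac{3q+1}{2q^2}$ | $0$ |
| $E_B$ | $\Delta+\Delta\frac{q+1}{2q^2}$ | $\Delta$ | $\Delta$ |

They have equal sums. They also have equal first moments, since the block centers are $q\nu$ and $(q+1)\nu/2$ apart.

For $X\in\{A,B\}$, define $c_X$ on $[0,n_X+1]$ by

$$e^{c_X}(k)=\sum_{l>k}(l-k)E_X(l),$$

and continue it at constant speed. The two trajectories agree at $k=0,1,2$, so they share an initial state, with zero acceleration. For $2\le k\le n_X$, the choice of $q$ gives $Dc_X(k)=a_{j-1}-E_X(k)\in[0,a_j]$. The speed thus rises from a nonnegative value to $a_{j-1}(n_X-1)\le V$, and afterwards $\bar s$ is at least as fast. Both trajectories are witnesses, and $e^{c_X}(n_X)=0$.

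By (19) and Lemma 5, $e(n_A)\le\varepsilon$, $e(n_B)\le\varepsilon$ and $e\ge-\varepsilon$. But $De\ge\Delta$ on $[2,n_B]$. Hence

$$4\varepsilon\ge e(n_A)-2e(n_A+\nu/2)+e(n_B)\ge\Delta\nu^2/4.\qquad∎$$

***Corollary 1.*** Consider lag-free nodes with fixed box limits, $L=0$ and sufficiently large $V$. A unidirectional law that is collision-free on $\mathcal S(0)$ exists for every $p$ satisfying (5) if and only if

$$a_1\le a_2\le\dots\le a_{N-1}.$$

**Proof.** Sufficiency is Theorem 1 with Remark 2. Necessity is Theorem 5. ∎

**Remark 6.** Suppose that the acceleration limits have total spread $\Delta$. Lowering all of them to their minimum lets Theorem 1 apply, for data within the lowered limits, with margin at most $2\Delta H_0^2$. The data used in Theorem 5 lie within those limits. So when the limits stay in a fixed compact subset of $(0,\infty)$, the worst-case margin has order $\Delta V^2$ for large $V$. The constants of the two bounds are far apart.

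### C. Necessity of the lag margin

***Theorem 6.*** In the setting above, let $a_i=b_i=a$ for all $i$, and let $\tau_j=\tau\ge2$. The DMPC is collision-free on $\mathcal S(a\tau(\tau-1))$. For all sufficiently large $V$, no unidirectional law is collision-free on $\mathcal S(a\tau^2/29)$.

**Proof.** The first claim is Theorem 1. For the second, fix $\varepsilon$ and suppose that laws that are collision-free on $\mathcal S(\varepsilon)$ exist for arbitrarily large $V$. Put $n=3\tau$, $\lambda=1-1/\tau$ and $M=\lfloor V/(2a)\rfloor-\tau$. We may assume $M\ge n$.

Start node $j-1$ at rest with acceleration $a$. Start node $j$ with speed $an$, zero acceleration and $e(0)=an(n+1)/2$. For a trajectory $c$ of node $j$ with commands $w$, let $z^c(t)=e^c(t)+\tau\nabla e^c(t+1)$. For $t\le M+\tau$,

$$e^c(t+1)=\lambda e^c(t)+(1-\lambda)z^c(t),\qquad Dz^c(t+1)=a-w(t)\ge0.\tag{20}$$

The initial values are $z^c(0)=\tfrac32a\tau(\tau+1)\le e(0)$ and $\nabla z^c(1)=-2a\tau$.

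The first witness cruises. While $\bar s$ accelerates at rate $a$, it has $e^c(k)=\tfrac a2(k-n)(k-n-1)\ge0$, and later $e^c$ grows. Lemma 5 gives $e(n)\le\varepsilon$ and $e\ge-\varepsilon$.

The second witness uses $w=-a$ for $t<\tau$, $w=a$ for $\tau\le t<M$, and $w=0$ afterwards. Its $z^c$ falls to $\tfrac12a\tau(\tau+1)$, stays there until time $M$, and does not decrease on $[M,M+\tau]$. By (20), $e^c\ge0$ on $[0,M+\tau]$ and $e^c(M)\le e(0)$. Its speed stays in $[0,a(M+\tau)]$, so $e^c$ is nondecreasing after time $M+\tau$. Since $a(2M+\tau)\le V$, Lemma 5 gives $e(M)\le e(0)+\varepsilon$.

The sequence $e$ of the law is convex on $[0,M]$, because $\alpha_j\le a$. It therefore lies in $[-\varepsilon,e(0)+\varepsilon]$ there. Let $V\to\infty$ and pass to a pointwise convergent subsequence. The limit $e$ is bounded, and its associated sequence $z$ is bounded and convex. Hence $z$ is nonincreasing and has a limit. By (20), $e$ has the same limit, so $z\ge-\varepsilon$.

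Now (20) gives $e(t+1)+\varepsilon\ge\lambda(e(t)+\varepsilon)$. Using $\lambda^\tau\ge1/4$,

$$2\varepsilon\ge e(n)+\varepsilon\ge\lambda^{3\tau}e(0)\ge\tfrac1{64}\cdot\tfrac92a\tau^2.$$

Thus $\varepsilon\ge9a\tau^2/256>a\tau^2/29$. ∎

## VI. Conclusions

For lag-free vehicles with box limits and ordered accelerations, the predecessor's plan carries all the information needed for safety, however the braking limits differ. One linear program per vehicle attains the centralized safe set, with a horizon of about one stopping time plus the latency. Lag and unordered accelerations can each force a loss on every unidirectional controller, and the proposed DMPC limits that loss to the right order in the worst case.

The analysis assumes exact models, integer lags and a leader that keeps its announcements. Disturbances, sharp constants in the margins, and a finite horizon for the exact result with drag remain open.
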